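\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\tw}{\widetilde{\omega}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The cost of normalizing a coprime factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{$\nu$-metric, chordal distance, normalized coprime factorization, square Dini condition, uniform algebras}
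\subjclass{Primary 93B36; Secondary 93D15, 46J15, 47A68}

\begin{abstract}
Sasane's refined chordal distance $d_{c,r}$ extends the $\nu$-metric from scalar plants with a normalized coprime factorization to scalar plants with any coprime factorization. We measure this extension in three ways. First, for a concave modulus of continuity $\omega$, all plants with $\omega$-continuous coprime factors on the closed disc have continuous normalized factors if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$. The best modulus for these factors is then $\omega(\delta)+\int_0^\delta\omega(t)^2\,dt/t$, and this bound also holds for matrix plants. Second, all coprime factorizations over the disc algebra can be normalized over a given ring between the disc algebra and $H^\infty$ if and only if that ring contains $QA$. Third, for every separable uniform algebra other than $\mC$ that fits Sasane's setup, the plants with a normalized coprime factorization form a meagre set for $d_{c,r}$.
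\end{abstract}

\maketitle

\section{Introduction}

The $\nu$-metric of Vinnicombe \cite{Vin}, in the abstract form due to Ball and Sasane \cite{BS1}, is defined on the set $\mS_n$ of plants that have a \emph{normalized} coprime factorization. For single input single output systems, Sasane \cite{Sas} extended it to a metric $d_{c,r}$ on the set $\mS$ of plants that have any coprime factorization. His evidence that new plants are gained is an example of Treil \cite{Tre}, which shows that $\mS_n\neq\mS$ over the disc algebra $A(\mD)$. A single example leaves open three ways of managing with normalized factorizations after all.
\begin{enumerate}
\item One could ask for a little smoothness of the plant.
\item One could look for the normalized factors in a slightly larger ring.
\item One could hope that the exceptional plants are rare, or peculiar to $A(\mD)$.
\end{enumerate}
This article determines how far each of these goes.

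For (1), the exact requirement on a concave modulus of continuity is the square Dini condition. It is strictly weaker than the Dini condition needed for spectral factorization in general. We also find the exact loss of smoothness caused by normalizing, and a stable plant with real coefficients that attains it.

For (2), we consider arbitrary rings between $A(\mD)$ and $H^\infty$. If such a ring normalizes all the plants in one $d_{c,r}$-ball, then it contains the whole algebra $QA$ of analytic quasicontinuous functions. The algebra $QA$ itself suffices.

For (3), we show that $\mS_n$ is meagre in $(\mS,d_{c,r})$ whenever the ring in Sasane's setup is a separable uniform algebra other than $\mC$. Over $A(\mD)$ this cannot be improved to ``nowhere dense'', but over the polydisc algebra in two or more variables it can.

These are Theorems~\ref{thm1}, \ref{thm2} and \ref{thm3}, stated in Section~\ref{sec_setup}.

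\section{Background, known results and related literature}

In the factorization approach to control, an integral domain $R$ represents the stable systems, and a plant is an element $p$ of its field of fractions. Suppose that $R\subset H^\infty$ and that $p=n/d$ is a coprime factorization. To normalize it, one divides $n$ and $d$ by the outer function $h$ with
\begin{equation}\label{eq_h}
|h|^2=|n|^2+|d|^2\quad\text{on the unit circle }\mT.
\end{equation}
So the question is whether this spectral factor is a unit of $R$.

The usual way to answer it is to factor \emph{every} strictly positive function of a given class. This works for rational functions, for H\"older classes and for Wiener algebras; see \cite{CG} and \cite{JP}. It also works for the algebra $\calA^+$ used for delay systems; see \cite[Remark~3.1]{Sas2}. For a general positive function with modulus of continuity $\omega$, the classical estimate for conjugate functions \cite[Chapter~III]{Gar} gives a spectral factor with modulus
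\begin{equation}\label{eq_classical}
\int_0^\delta\frac{\omega(t)}{t}\,dt+\delta\int_\delta^\pi\frac{\omega(t)}{t^2}\,dt.
\end{equation}
In that generality the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$ cannot be relaxed. In the negative direction there is Treil's example \cite{Tre}. Partington and Sankaran \cite{PS} found a different obstruction, to computing $h$ algebraically, which is not studied here.

Theorem~\ref{thm1} uses the special form of the right hand side of \eqref{eq_h}. It replaces \eqref{eq_classical} by $\omega(\delta)+\int_0^\delta\omega(t)^2\,dt/t$, and it refines Treil's example to a matching lower bound. Theorem~\ref{thm2} shows that without any smoothness this special form is of no help. Ball and Sasane \cite{BS2} constructed a $\nu$-metric over $QA$, and Theorem~\ref{thm2} identifies $QA$ as the smallest subring of $H^\infty$ containing $A(\mD)$ whose $\nu$-metric covers all of $\mS(A(\mD))$. We know of no earlier source for the square Dini criterion, the minimality of $QA$, or the meagreness of $\mS_n$.

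Several ideas in the proofs are borrowed. Lemma~\ref{lem_length} corrects the length of a holomorphic map by orthogonal increments, as in the constructions of proper holomorphic maps by L{\o}w \cite{Low} and Globevnik \cite{Glo}. Lemma~\ref{lem_graves} combines Sarason's description of quasicontinuous functions by harmonic conjugates \cite{Sar1,Sar2} with the iteration of Graves \cite{Gra}. Part (1) of Theorem~\ref{thm2} is a standard fact, included for completeness. The category argument for Theorem~\ref{thm3} is in the spirit of the work of Bernard \cite{Ber}, Sidney \cite{Sid} and Hatori \cite{Hat} on functions that operate on the real part of a uniform algebra.

\section{Notation}

The following table collects the notation that is used throughout.

\begin{center}
\begin{tabular}{|c||l|}\hline
Notation & Meaning\\ \hline\hline
$\mD$, $\overline{\mD}$, $\mT$ & open unit disc, closed unit disc, unit circle\\ \hline
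$H^\infty$ & bounded holomorphic functions on $\mD$, viewed inside $L^\infty(\mT)$\\ \hline
$A(\mD)$ & functions in $H^\infty$ that extend continuously to $\overline{\mD}$\\ \hline
$QA$ & $\{f\in H^\infty:\overline f\in H^\infty+C(\mT)\}$\\ \hline
$\inv R$ & group of units of a ring $R$\\ \hline
$C_\mR(X)$ & real valued continuous functions on $X$\\ \hline
$|\cdot|$ & Euclidean norm of a vector, operator norm of a matrix\\ \hline
$\|\cdot\|$ & (essential) supremum of $|\cdot|$\\ \hline
$\mS$, $\mS_n$, $d_{c,r}$ & Section~\ref{sec_setup}\\ \hline
$A_\omega$, $\tw$ & Definition~\ref{def_mod}\\ \hline
$Q$ & formula \eqref{eq_Q}\\ \hline
\end{tabular}
\end{center}

\medskip
The letters $C$ and $c$ denote positive constants that may change from line to line. Function algebras are over $\mC$, and plants are scalar unless stated otherwise.

\section{Setup and preliminaries}\label{sec_setup}

The assumptions of \cite{Sas} can be stated as follows.
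\begin{itemize}
\item[(A1)] $R$ is a commutative integral domain with identity.
\item[(A2)] $R$ is a unital subring of a commutative $C^*$-algebra $S=C(X)$, with $X$ compact.
\item[(A3)] There is a locally constant homomorphism $\iota$, the index, from $\inv S$ to an Abelian group with identity $\circ$. It satisfies $\iota(\overline a)=-\iota(a)$, and $\iota(a)=\circ$ if $a>0$. An element of $R\cap\inv S$ lies in $\inv R$ exactly when its index is $\circ$.
\end{itemize}
A factorization $p=n/d$, with $n,d\in R$ and $d\ne0$, is \emph{coprime over $R$} if $nx+dy=1$ for some $x,y\in R$. We write $g=(n,d)$, regarded as a column. The factorization is \emph{normalized} if $|g|=1$ on $X$. For subrings of $H^\infty$ this will always mean that $|g|=1$ almost everywhere on $\mT$. The sets $\mS=\mS(R)$ and $\mS_n=\mS_n(R)$ consist of the plants with a coprime factorization and with a normalized coprime factorization, respectively. If $p_1,p_2\in\mS$ have coprime pairs $g_j=(n_j,d_j)$, then
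\begin{equation}\label{eq_dcr}
d_{c,r}(p_1,p_2)=
\begin{cases}
\left\|\dfrac{n_1d_2-n_2d_1}{|g_1|\,|g_2|}\right\| & \text{if } g_1^*g_2\in\inv S\text{ and }\iota(g_1^*g_2)=\circ,\\[2mm]
1&\text{otherwise.}
\end{cases}
\end{equation}
Sasane \cite{Sas} proved that under (A1)--(A3) this is a metric on $\mS$.

\begin{definition}\label{def_mod}
A \emph{modulus} is a bounded, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. We set
$$
\tw(\delta):=\omega(\delta)+\int_0^\delta\frac{\omega(t)^2}{t}\,dt,
$$
and call $\omega$ \emph{square Dini} if this is finite. The ring $A_\omega$ consists of the $f\in A(\mD)$ for which there is a $C$ with $|f(z)-f(w)|\le C\omega(|z-w|)$ for all $z,w\in\overline{\mD}$. If $\omega$ is square Dini, the ring $A_{\tw}$ is defined in the same way.
\end{definition}

For a modulus, $\omega(t)/t$ is nonincreasing. In particular $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\geq1$.

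\begin{theorem}\label{thm1}
Let $\omega$ be a modulus.
\begin{enumerate}
\item If $\omega$ is square Dini, then every plant in $\mS(A_\omega)$ has a normalized coprime factorization over $A_{\tw}$. The same holds for right coprime factorizations of matrix plants.
\item There is a $p_\omega\in A_\omega$ with real Taylor coefficients and the following property. Let $\epsilon>0$, and let $N/D$ be a normalized coprime factorization of $\epsilon p_\omega$ over $H^\infty$. If $\omega$ is not square Dini, then $D$ has no radial limit at $i$. If $\omega$ is square Dini, then there is a $c>0$ such that for all small $\delta>0$,
$$
|N(i)-N((1-\delta)i)|+|D(i)-D((1-\delta)i)|\ge c\,\tw(\delta).
$$
\end{enumerate}
\end{theorem}

The two parts together give two exact thresholds.

\begin{corollary}\label{cor1}
Let $\omega$ be a modulus. Then $\mS(A_\omega)\subset\mS_n(A(\mD))$ if and only if $\omega$ is square Dini. Moreover, $\mS(A_\omega)=\mS_n(A_\omega)$ if and only if
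$$
\int_0^\delta\frac{\omega(t)^2}{t}\,dt=O(\omega(\delta))\quad\text{as }\delta\to0.
$$
\end{corollary}

The second result needs no index. Let $S$ be a unital $C^*$-subalgebra of $L^\infty(\mT)$, let $R=H^\infty\cap S$, and assume the following.
\begin{itemize}
\item[(B1)] The functions $\overline\theta f$, with $\theta,f\in R$ and $\theta$ inner, are dense in $S$.
\item[(B2)] $B:=H^\infty+S$ is a closed subalgebra of $L^\infty(\mT)$.
\end{itemize}
Then
\begin{equation}\label{eq_Q}
Q:=\{f\in H^\infty:\overline f\in B\}
\end{equation}
is a closed algebra containing $R$. The main case is $S=C(\mT)$, where $R=A(\mD)$ and $Q=QA$.

Since $R$ is closed, every pair in $R^2$ near a coprime pair $g_0$ is again a coprime pair. For small $r>0$, we call $\{n/d:(n,d)\in R^2,\ \|(n,d)-g_0\|<r\}$ a \emph{factor ball} in $\mS(R)$. When (A3) also holds, every $d_{c,r}$-ball contains a factor ball, by \eqref{eq_dcr} and the local constancy of $\iota$.

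\begin{theorem}\label{thm2}
Assume \textup{(B1)} and \textup{(B2)}.
\begin{enumerate}
\item $\mS_n(Q)=\mS(Q)$. In particular $\mS(R)\subset\mS_n(Q)$.
\item Let $R'$ be any ring with $R\subset R'\subset H^\infty$. If every plant in some factor ball in $\mS(R)$ has a normalized coprime factorization over $R'$, then $Q\subset R'$.
\item For each $\epsilon>0$, every $f\in Q$ can be written as
$$
f=a_0+a_1D_1+a_2D_2,\qquad a_0,a_1,a_2\in R,
$$
where $D_j$ is the denominator of a normalized coprime factorization, over $Q$, of a stable plant $p_j\in R$ with $\|p_j\|<\epsilon$.
\end{enumerate}
\end{theorem}

For the third result, recall that $R$ is a \emph{uniform algebra on $X$} if it is a closed subalgebra of $C(X)$ that contains the constants and separates points. The last condition can always be arranged, since replacing $S$ by the $C^*$-algebra generated by $R$ affects neither (A1)--(A3) nor $d_{c,r}$.

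\begin{theorem}\label{thm3}
Assume \textup{(A1)--(A3)}, and let $R\ne\mC$ be a uniform algebra on $X$. Then $(\mS,d_{c,r})$ is a Baire space, and the following hold.
\begin{enumerate}
\item If $\inv R$ has at most countably many connected components, in particular if $R$ is separable, then $\mS_n$ is meagre in $\mS$.
\item If $\{\log|k|:k\in\inv R\}$ is not dense in $C_\mR(X)$, then $\mS_n$ is nowhere dense in $\mS$.
\end{enumerate}
\end{theorem}

We shall use two elementary lemmas.

\begin{lemma}\label{lem_unique}
Let $R\subset R'$ be integral domains, and let $p=n/d$ be coprime over $R$. The coprime pairs of $p$ over $R'$ are exactly the pairs $(kn,kd)$ with $k\in\inv R'$.

Suppose also that $\mC\subset R'\subset H^\infty$, and let $h$ be an outer function satisfying \eqref{eq_h}. Then $p\in\mS_n(R')$ if and only if $h\in\inv R'$. The normalized pairs are then the unimodular constant multiples of $(n/h,d/h)$.
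\end{lemma}

\begin{proof}
Let $nx+dy=1$, let $(N,D)$ be a coprime pair of $p$ over $R'$, and put $k=Nx+Dy$. From $Nd=Dn$ we get $(N,D)=(kn,kd)$. The Bezout identity for $(N,D)$ then shows that $k\in\inv R'$. The converse is clear.

In the second statement, $h^{\pm1}\in H^\infty$. The pair $(kn,kd)$ is normalized exactly when $|kh|=1$ on $\mT$, and a unit of $H^\infty$ with modulus one on $\mT$ is constant.
\end{proof}

\begin{lemma}\label{lem_SP}
Let $\Theta:\mD\to\mC^{m\times m}$ be holomorphic with $|\Theta|\le1$, and let $\sigma$ be the least singular value of $\Theta(z)$. Then $(1-|z|^2)|\Theta'(z)|\le4(1-\sigma)$.
\end{lemma}

\begin{proof}
Choose a unitary $U$ with $U^*\Theta(z)\ge\sigma I$. For a unit vector $\xi$, the function $f=\xi^*U^*\Theta\xi$ satisfies $|f|\le1$ and $f(z)\ge\sigma$. The Schwarz--Pick lemma gives $(1-|z|^2)|f'(z)|\le1-\sigma^2\le2(1-\sigma)$. The norm of $U^*\Theta'(z)$ is at most twice its numerical radius.
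\end{proof}

\section{The square Dini condition is sharp}\label{sec_dini}

\begin{proposition}\label{prop_upper}
Let $\omega$ be square Dini, and let $G\in A_\omega^{\ell\times m}$ have rank $m$ at every point of $\overline{\mD}$. Let $h$ be an $m\times m$ matrix function such that $h^{\pm1}$ have entries in $H^\infty$ and $h^*h=G^*G$ almost everywhere on $\mT$. Then $h^{\pm1}$ have entries in $A_{\tw}$.
\end{proposition}

\begin{proof}
Put $J(t)=\int_t^\infty\omega(x)^2x^{-2}\,dx$ and $M=\sup\omega$. For $x\ge\delta$ we have $\omega(x)/x\le\min\{\omega(\delta)/\delta,M/x\}$. Hence
$$
\delta J(\delta)\le\delta\int_0^\infty\min\Big\{\frac{\omega(\delta)}{\delta},\frac Mx\Big\}^2dx=2M\omega(\delta).
$$
By Fubini's theorem,
\begin{equation}\label{eq_J}
\delta J(\delta)\le\int_0^\delta J(t)\,dt=\int_0^\delta\frac{\omega(x)^2}{x}\,dx+\delta J(\delta)\le C\tw(\delta).
\end{equation}

Choose $c_0>0$ such that $|G(z)\xi|\ge2c_0|\xi|$ for all $z\in\overline{\mD}$ and $\xi\in\mC^m$. Then choose $\delta_0\in(0,1)$ such that $|G(z)-G(w)|\le c_0$ whenever $|z-w|\le2\delta_0$.

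Fix $w\in\mD$. No constant below depends on $w$. Let $V$ be an $\ell\times m$ matrix whose columns form an orthonormal basis of the range of $G(w)$, and put
$$
a=V^*G,\qquad\Theta=ah^{-1}.
$$
Since $a^*a\le h^*h$ on $\mT$, we have $|\Theta|\le1$ in $\mD$. Also $|a(w)\xi|=|G(w)\xi|$, so
\begin{equation}\label{eq_ainv}
|a(z)^{-1}|\le1/c_0\quad\text{if }|z-w|\le2\delta_0.
\end{equation}
We claim that
\begin{equation}\label{eq_claim}
|\Theta'(z)|\le CJ(t)\quad\text{if }0<t\le\delta_0,\quad|z|\le1-t,\quad|z-w|\le2t.
\end{equation}
Fix such $t$ and $z$, and define holomorphic matrix functions of $\zeta$ by
$$
E(\zeta)=a(\zeta)a(z)^{-1}-I,\qquad b(\zeta)=a(z)^{-1}(I-E(\zeta)).
$$
Then $ab=I-E^2$ and $b(z)=a(z)^{-1}$. By \eqref{eq_ainv}, $|E(\zeta)|\le C\omega(|\zeta-z|)$ and $\|b\|\le C$. For $\zeta\in\mT$ we have $|\zeta-w|\le3|\zeta-z|$, and therefore
$$
|(I-VV^*)G(\zeta)|=|(I-VV^*)(G(\zeta)-G(w))|\le C\omega(|\zeta-z|).
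$$
It follows that, almost everywhere on $\mT$,
$$
|hb|^2=|Gb|^2\le|ab|^2+|(I-VV^*)Gb|^2\le1+C\omega(|\zeta-z|)^2.
$$
There is no term of first order in $\omega$ here, and this is the source of the improvement over \eqref{eq_classical}. Since $\Theta(z)^{-1}=h(z)b(z)$, the Poisson formula for $hb$ gives
$$
|\Theta(z)^{-1}|\le1+C(1-|z|^2)\int_\mT\frac{\omega(|\zeta-z|)^2}{|\zeta-z|^2}\,|d\zeta|.
$$
Write $z=|z|e^{i\varphi_0}$ and $\zeta=e^{i(\varphi_0+\varphi)}$ with $|\varphi|\le\pi$. Then $|\zeta-z|\ge\max\{t,|\varphi|/\pi\}\ge(t+|\varphi|)/5$, so
$$
\frac{\omega(|\zeta-z|)}{|\zeta-z|}\le5\,\frac{\omega(t+|\varphi|)}{t+|\varphi|}.
$$
Thus the integral is at most $50J(t)$. The least singular value $\sigma\in(0,1]$ of $\Theta(z)$ therefore satisfies
$$
1-\sigma\le\sigma^{-1}-1\le C(1-|z|^2)J(t).
$$
Now \eqref{eq_claim} follows from Lemma~\ref{lem_SP}.

Let $w'\in\mD$ and $0<\delta\le\delta_0$, with $|w-w'|\le\delta$. Integrate \eqref{eq_claim} along the path $(1-t)w$, $0<t\le\delta$. Then integrate it, with $t=\delta$, along the segment from $(1-\delta)w$ to $(1-\delta)w'$. By \eqref{eq_J},
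$$
|\Theta((1-\delta)w')-\Theta(w)|\le C\tw(\delta).
$$
At both of these points $h^{-1}=a^{-1}\Theta$. Using \eqref{eq_ainv} and the $\omega$-continuity of $a$, we obtain
$$
|h^{-1}((1-\delta)w')-h^{-1}(w)|\le C\tw(\delta).
$$
The same estimate holds with $w'$ in place of $w$. Hence $|h^{-1}(w)-h^{-1}(w')|\le C\tw(|w-w'|)$ if $|w-w'|\le\delta_0$. For larger distances this follows from boundedness. So $h^{-1}$ extends to $\overline{\mD}$ with entries in $A_{\tw}$. As $h$ is bounded, the same is true of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(1)]
Stack the numerator and denominator of a right coprime factorization into a matrix $G$. Coprimeness means that $G$ has a left inverse $Z$ over $A_\omega$. So $G$ has full column rank on $\overline{\mD}$.

By the Wiener--Masani theorem \cite{WM}, a positive definite matrix function on $\mT$ that is bounded and has a bounded inverse equals $h^*h$, where $h^{\pm1}$ have entries in $H^\infty$. Apply this to $G^*G$. By Proposition~\ref{prop_upper}, $Gh^{-1}$ and its left inverse $hZ$ have entries in $A_{\tw}$. Finally, $(Gh^{-1})^*(Gh^{-1})=I$ on $\mT$.
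\end{proof}

For the lower bound we need a holomorphic version of $\omega$.

\begin{lemma}\label{lem_beta}
For every modulus $\omega$ there is a function $\beta$, holomorphic near $\Omega=\{s:\re s\ge0,\ 0<|s|\le2\}$, such that on $\Omega$
\begin{equation}\label{eq_beta}
\beta(\overline s)=\overline{\beta(s)},\qquad c\,\omega(|s|)\le|\beta(s)|\le C\omega(|s|),\qquad|\beta'(s)|\le C\frac{\omega(|s|)}{|s|}.
\end{equation}
\end{lemma}

\begin{proof}
The right derivative of $\omega$ decreases to $0$ at infinity. So its value at $x$ is $\mu((x,\infty))$ for a positive measure $\mu$ on $(0,\infty)$, and $\omega(x)=\int\min\{x,t\}\,d\mu(t)$. Put
$$
\beta(s)=\int\frac{st}{s+t}\,d\mu(t),\qquad s\in\mC\setminus(-\infty,0].
$$
For $s\in\Omega$ we have $\max\{|s|,t\}\le|s+t|\le2\max\{|s|,t\}$. So the absolute value of the integrand lies between $\frac12\min\{|s|,t\}$ and $\min\{|s|,t\}$. For fixed $s$, the integrand $(1/s+1/t)^{-1}$ stays in one closed quadrant. Hence $\omega(|s|)/(2\sqrt2)\le|\beta(s)|\le\omega(|s|)$. Finally,
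\[
|\beta'(s)|\le\int\frac{t^2}{|s+t|^2}\,d\mu(t)\le\int\min\Big\{1,\frac{t}{|s|}\Big\}\,d\mu(t)=\frac{\omega(|s|)}{|s|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(2)]
Take any $\beta$ as in Lemma~\ref{lem_beta}, and define
\begin{equation}\label{eq_pomega}
p_\omega(z)=\beta(1+z^2)\,e^{\arctan z}\quad(z\in\overline{\mD}\setminus\{\pm i\}),\qquad p_\omega(\pm i)=0.
\end{equation}
This function is real on $(-1,1)$. We have $|\re\arctan z|\le\pi/4$. The real part equals $\pi/4$ on the right half of $\mT$ and $-\pi/4$ on the left half.

With $\varrho(z)=|1+z^2|$, \eqref{eq_beta} gives $|p_\omega|\le C\omega(\varrho)$ and $|p_\omega'|\le C\omega(\varrho)/\varrho$. The function $\varrho$ is $2$-Lipschitz on $\overline{\mD}$. Let $|z-w|=\delta>0$. If $\varrho(z)\le3\delta$, then $|p_\omega(z)|$ and $|p_\omega(w)|$ are both at most $C\omega(\delta)$. Otherwise $\varrho\ge\delta$ on the segment $[z,w]$, and so $|p_\omega'|\le C\omega(\delta)/\delta$ there. Thus $p_\omega\in A_\omega$.

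Let $u=\log(1+\epsilon^2|p_\omega|^2)$ and
$$
F(z)=\frac1{2\pi}\int_\mT\frac{\zeta+z}{\zeta-z}\,u(\zeta)\,|d\zeta|.
$$
By Lemma~\ref{lem_unique}, we may assume that $D=e^{-F/2}$ and $N=\epsilon p_\omega D$. For $0<t<\pi$, put $\gamma(t)=\epsilon^2|\beta(1-e^{2it})|^2$. Then
\begin{equation}\label{eq_Delta}
\Delta(t):=u(ie^{-it})-u(ie^{it})=\log\frac{1+e^{\pi/2}\gamma(t)}{1+e^{-\pi/2}\gamma(t)}\ge0.
\end{equation}
Since $\gamma$ is bounded, \eqref{eq_beta} shows that $\Delta(t)\ge c\,\omega(t)^2$ for $0<t\le\pi/2$. For $0<r<1$,
\begin{equation}\label{eq_ImF}
\im F(ir)=\frac1\pi\int_0^\pi K_r(t)\Delta(t)\,dt,\qquad K_r(t)=\frac{\sin t}{(1-r)^2/r+2(1-\cos t)}.
\end{equation}
As $r\uparrow1$, the kernel $K_r(t)$ increases to $K_1(t)=\frac12\cot(t/2)$. Also $\re F(ir)\to u(i)=0$.

If $\omega$ is not square Dini, then $\im F(ir)\to+\infty$ by monotone convergence. So $D(ir)$ accumulates at every point of $\mT$, and it has no limit.

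If $\omega$ is square Dini, then $D^{\pm1}\in A(\mD)$ by part (1), so $F\in A(\mD)$. Let $r=1-\delta$. For $0<t\le\delta$ we have $2(1-\cos t)\le\delta^2/r$, and hence $K_r(t)\le K_1(t)/2$. Therefore
$$
\im F(i)-\im F(ir)\ge\frac1{2\pi}\int_0^\delta K_1(t)\Delta(t)\,dt\ge c\int_0^\delta\frac{\omega(t)^2}{t}\,dt.
$$
For small $\delta$ we have $|D(i)-D(ir)|\ge c|F(i)-F(ir)|$. Moreover,
$$
|N(i)-N(ir)|=\epsilon|p_\omega(ir)D(ir)|\ge c\,\omega(1-r^2)\ge c\,\omega(\delta).
$$
Adding these estimates completes the proof.
\end{proof}

\section{Normalized factors generate $Q$}

In this section (B1) and (B2) are assumed. We first show that every small change in the length of a pair can be realized exactly by a small change of the pair.

\begin{lemma}\label{lem_length}
Let $g_0\in R^2$ with $|g_0|\in\inv S$. Let $0<\tau\le1/4$, and let $v\in S$ be real valued with $\|v\|\le\tau$. Then there is a $g\in R^2$ such that
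$$
|g|=e^v|g_0|\text{ on }\mT\qquad\text{and}\qquad\|g-g_0\|\le16\sqrt\tau\,\|g_0\|.
$$
\end{lemma}

\begin{proof}
Put $W=e^v|g_0|$ and $\tau_k=4^{-k}\tau$. We construct $g_k\in R^2$ such that $v_k:=\log(W/|g_k|)$ satisfies $\|v_k\|\le\tau_k$. This holds for $k=0$. It implies that $\|g_k\|\le e^{2\tau}\|g_0\|\le2\|g_0\|$.

Given $g_k=(n,d)$, let
$$
\phi=\big(e^{2(v_k+\tau_k)}-1\big)^{1/2}\,(-\overline d,\overline n)\in S^2.
$$
Then $\|\phi\|\le\sqrt{7\tau_k}\,\|g_k\|$, since $e^x-1\le\frac74x$ on $[0,1]$. The vectors $\phi$ and $g_k$ are pointwise orthogonal. So for every inner function $\theta$,
$$
e^{-\tau_k}|g_k+\theta\phi|=W\quad\text{on }\mT.
$$
Apply (B1) to the two entries of $\phi$, and let $\theta$ be the product of the two inner functions obtained. This gives an $f\in R^2$ with $\|f-\theta\phi\|$ as small as we wish. Put $g_{k+1}=e^{-\tau_k}(g_k+f)$, with the error so small that $\|v_{k+1}\|\le\tau_{k+1}$ and $\|f\|\le3\sqrt{\tau_k}\,\|g_k\|$. Then
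$$
\|g_{k+1}-g_k\|\le\tau_k\|g_k\|+\|f\|\le8\cdot2^{-k}\sqrt\tau\,\|g_0\|.
$$
The limit $g$ of the sequence $(g_k)$ has the required properties.
\end{proof}

Let $Y=\{F\in H^\infty:\re F\in S\}$. This is a real Banach space. It lies in $Q$, because $\overline F=2\re F-F$.

\begin{lemma}\label{lem_graves}
For every $\eta>0$, each $f\in Q$ is a complex linear combination of $1$, $e^{F_1}$ and $e^{F_2}$, for some $F_1,F_2\in Y$ of norm at most $\eta$.
\end{lemma}

\begin{proof}
Give $Y^2$ the maximum norm, and define $T:Y^2\to Q$ by $T(F_1,F_2)=F_1+iF_2$. This map is onto. Indeed, let $f\in Q$, and write $\overline f=f_1+s$ with $f_1\in H^\infty$ and $s\in S$. Then
$$
F_1=\frac{f-f_1}2,\qquad F_2=\frac{f+f_1}{2i}
$$
satisfy $F_1+iF_2=f$, $\re F_1=\frac12\re s$ and $\re F_2=-\frac12\im s$. By the open mapping theorem, there is a $\Lambda>0$ such that each $f\in Q$ has a preimage of norm at most $\Lambda\|f\|$.

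Since $Q$ is a closed algebra, $\Psi(F_1,F_2)=(e^{F_1}-1)+i(e^{F_2}-1)$ defines a map $\Psi:Y^2\to Q$. On the closed ball of radius $\eta$, the map $\Psi-T$ is Lipschitz with constant $2(e^\eta-1)$. Decrease $\eta$ so that this constant is at most $1/(2\Lambda)$. After scaling, we may assume that $2\Lambda\|f\|\le\eta$.

Start from $x_0=0$, and choose $x_{k+1}\in Y^2$ with
$$
T(x_{k+1}-x_k)=f-\Psi(x_k),\qquad\|x_{k+1}-x_k\|\le\Lambda\|f-\Psi(x_k)\|.
$$
Then $f-\Psi(x_{k+1})=(\Psi-T)(x_k)-(\Psi-T)(x_{k+1})$. By induction,
$$
\|x_k\|\le(1-2^{-k})\eta\qquad\text{and}\qquad\|f-\Psi(x_k)\|\le2^{-k}\|f\|.
$$
So $(x_k)$ converges to a point $x$ with $\|x\|\le\eta$ and $\Psi(x)=f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(1) Let $(n,d)$ be a coprime pair over $Q$. The function $W=|n|^2+|d|^2$ is bounded away from zero and belongs to the unital $C^*$-algebra $\{f\in B:\overline f\in B\}$. Hence $W^{\pm1}\in B$. For the outer function $h$ of \eqref{eq_h}, we get $\overline h=Wh^{-1}\in B$ and $\overline{h^{-1}}=W^{-1}h\in B$. So $h\in\inv Q$, and Lemma~\ref{lem_unique} applies.

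(2) Let $g_0$ be the centre of the factor ball, and let $h_0$ be an outer function with $|h_0|=|g_0|$. By Lemma~\ref{lem_unique}, $h_0\in\inv R'$. Let $\eta>0$ be small, and let $F\in Y$ with $\|F\|\le\eta$. Lemma~\ref{lem_length}, with $v=\re F$, gives a pair $g$ whose plant lies in the factor ball and which satisfies $|g|=|e^Fh_0|$. The function $e^Fh_0$ is outer, so it lies in $\inv R'$ by Lemma~\ref{lem_unique}. Thus $e^F\in R'$ for all such $F$. Since $\mC\subset R'$, Lemma~\ref{lem_graves} gives $Q\subset R'$.

(3) Take $F_1,F_2$ from Lemma~\ref{lem_graves}, with $\eta$ small. Lemma~\ref{lem_length} gives pairs $(n_j,d_j)\in R^2$ of length $e^{-\re F_j}$, within $16\sqrt\eta$ of $(0,1)$. For small $\eta$ we have $d_j\in\inv R$, and $p_j=n_j/d_j$ has norm less than $\epsilon$. The pair $(N_j,D_j)=e^{F_j}(n_j,d_j)$ is normalized and coprime over $Q$. Since $e^{F_j}=d_j^{-1}D_j$, the claim follows.
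\end{proof}

\section{$\mS_n$ is meagre}

In this section the assumptions of Theorem~\ref{thm3} are in force. Fix $p_0=n_0/d_0\in\mS$ and $x,y\in R$ with $n_0x+d_0y=1$. Put $\xi=(y,-x)$, and for $q\in R$ let
$$
g_q=(n_0,d_0)+q\xi=(n_0+yq,\ d_0-xq).
$$
Every $g_q$ satisfies the Bezout identity with the same $x$ and $y$. In particular $|g_q|\ge1/\|\xi\|$ on $X$.

\begin{lemma}\label{lem_chart}
For small $r>0$, the map $\psi(q)=(n_0+yq)/(d_0-xq)$ is a homeomorphism from $\{q\in R:\|q\|<r\}$ onto a neighbourhood of $p_0$ in $(\mS,d_{c,r})$.
\end{lemma}

\begin{proof}
Let $r$ be small and $\|q\|,\|q'\|<r$. Then the denominators are nonzero elements of $R$. Also $g_q^*g_{q'}$ is close to $|g_0|^2$, so it is invertible in $S$ and has index $\circ$. Since $\det(g_q,g_{q'})=q-q'$, we get
$$
d_{c,r}(\psi(q),\psi(q'))=\left\|\frac{q-q'}{|g_q|\,|g_{q'}|}\right\|.
$$
So $\psi$ is bi-Lipschitz.

Now let $p\in\mS$ have the coprime pair $g=(n,d)$, and suppose that $d_{c,r}(p_0,p)<\epsilon<1$. We have $g=ag_0+b\xi$, where $a=nx+dy$ and $b=nd_0-n_0d$. On $X$,
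$$
|b|\le\epsilon|g|\,|g_0|\le C\epsilon(|a|+|b|),
$$
with $C$ independent of $p$. So $|b|\le2C\epsilon|a|$ if $\epsilon$ is small. As $g$ does not vanish, $a\in\inv S$. In the identity
$$
g_0^*g=a\Big(|g_0|^2+\frac ba\,g_0^*\xi\Big),
$$
the left side has index $\circ$ by \eqref{eq_dcr}, and for small $\epsilon$ so does the bracket. Hence $\iota(a)=\circ$, and $a\in\inv R$. Therefore $p=\psi(b/a)$ as soon as $2C\epsilon<r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
By Lemma~\ref{lem_chart}, each point of $\mS$ has an open neighbourhood homeomorphic to an open subset of the Banach space $R$. So $\mS$ is a Baire space. Being nowhere dense is a local property. So is being meagre, by the Banach category theorem \cite[Theorem~16.1]{Oxt}. We may therefore work in the chart $\psi$.

Let $L=\{\log|k|:k\in\inv R\}$, which is an additive subgroup of $C_\mR(X)$. Define the continuous map
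$$
\Phi:R\to C_\mR(X),\qquad\Phi(q)=\log|g_q|.
$$
By Lemma~\ref{lem_unique}, $\psi(q)\in\mS_n$ exactly when $\Phi(q)\in L$. We must show that $\Phi^{-1}(L)$ is meagre in case (1) and nowhere dense in case (2).

Fix $q\in R$. Since $\det(g_q,\xi)=-1$, we have at each point of $X$
$$
\frac{\partial^2}{\partial\lambda\,\partial\overline\lambda}\log|g_q+\lambda\xi|\,\Big|_{\lambda=0}=\frac{|\det(g_q,\xi)|^2}{2|g_q|^4}=\frac1{2|g_q|^4}=:\rho.
$$
Taylor's formula gives, as $t\downarrow0$,
\begin{equation}\label{eq_taylor}
\sum_{j=0}^3\big(\Phi(q+i^jtf)-\Phi(q)\big)=4t^2\rho|f|^2+O(t^3),
\end{equation}
uniformly on $X$ and uniformly for $f\in R$ with $\|f\|\le1$. The real span of the functions $|f|^2$, $f\in R$, is a unital algebra that separates points. Since $\rho>0$, the Stone--Weierstrass theorem shows that
\begin{equation}\label{eq_SW}
\text{the real span of }\{\rho|f|^2:f\in R,\ \|f\|\le1\}\text{ is dense in }C_\mR(X).
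\end{equation}

We prove (2) first. Suppose that $q$ is an interior point of the closed set $\Phi^{-1}(\overline L)$, where $\overline L$ is the closure of $L$. For small $t$, the left side of \eqref{eq_taylor} lies in the closed group $\overline L$. Given $s\in\mR$, multiply it by the integer $\lfloor s/(4t^2)\rfloor$ and let $t\to0$. This shows that $s\rho|f|^2\in\overline L$. By \eqref{eq_SW}, $\overline L=C_\mR(X)$, contrary to the hypothesis of (2).

Now we prove (1). The components of $\inv R$ are the cosets of $\exp R$. They are open, so there are at most countably many if $R$ is separable. Under the hypothesis of (1), therefore, $L=\bigcup_j(\ell_j+\re R)$ for a countable family $(\ell_j)$. Let $\calK$ be the closure of $\{\re f:f\in R,\ \|f\|\le1\}$, which is a convex and symmetric set. Then $\Phi^{-1}(L)$ is covered by the countably many closed sets
$$
\Phi^{-1}(\ell_j+M\calK),\qquad M=1,2,\dots.
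$$
It suffices to show that none of these has an interior point.

Suppose that $q$ is such a point. For small $t$, the left side of \eqref{eq_taylor} lies in $8M\calK$. Dividing by $4t^2$, we find for each $\epsilon>0$ an $M_\epsilon$ such that
\begin{equation}\label{eq_uniform}
\dist(\rho|f|^2,M_\epsilon\calK)\le\epsilon\quad\text{for all }f\in R\text{ with }\|f\|\le1.
\end{equation}
Together with \eqref{eq_SW}, this shows that $\re R$ is dense in $C_\mR(X)$.

Let $m=\min\rho$, and let $u\in C_\mR(X)$ with $\|u\|\le1$. The continuous function $m(u+2)/(4\rho)$ takes values in $(0,3/4]$. Approximating its logarithm by elements of $\re R$, we see that it is a uniform limit of functions $|e^F|^2$ with $F\in R$ and $\|e^F\|\le1$. So \eqref{eq_uniform}, with $\epsilon=m/16$, gives
$$
\dist\big(u+2,\ (4M_\epsilon/m)\calK\big)\le1/4.
$$
Hence there is an $f\in R$ with $\|f\|\le2+4M_\epsilon/m$ and $\|u-\re f\|\le1/2$. The bound on $\|f\|$ does not depend on $u$. Repeating the step on the remainder and summing a geometric series, we obtain $\re R=C_\mR(X)$.

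The Hoffman--Wermer theorem \cite{HW} says that a uniform algebra on $X$ whose real parts form a uniformly closed space is equal to $C(X)$. But $C(X)$ is an integral domain only if $X$ is a single point. This contradicts $R\ne\mC$.
\end{proof}

\section{Specific instances of $R$}

Table~\ref{table} lists the consequences for some rings of stable transfer functions.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c||l|}\hline
$R$ & Conclusion\\ \hline\hline
$A_\omega$ & $\mS_n=\mS$ exactly when $\tw=O(\omega)$ near $0$\\ \hline
$A(\mD)$ & $\mS_n$ is dense and meagre; the least normalizing ring is $QA$\\ \hline
$QA$ & $\mS_n=\mS$\\ \hline
$H^\infty\cap BUC$ & the least normalizing ring is $\{f\in H^\infty:\overline f\in H^\infty+BUC\}$\\ \hline
closure of $\calA^+$ & $\mS_n$ is meagre\\ \hline
$A(\mD^m)$, $m\ge2$ & $\mS_n$ is nowhere dense\\ \hline
\end{tabular}
\end{center}
\caption{A normalizing ring is a ring $R'$ with $R\subset R'\subset H^\infty$ and $\mS(R)\subset\mS_n(R')$.}\label{table}
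\end{table}

\subsection{$R=A(\mD)$ and $R=QA$}

For $A(\mD)$, take $S=C(\mT)$ and let $\iota$ be the winding number. Condition (B1) holds with the inner functions $z^k$. Condition (B2) is Sarason's theorem that $H^\infty+C(\mT)$ is a closed algebra \cite{Sar1}. So Theorems~\ref{thm2} and \ref{thm3}(1) both apply. On the other hand, $\mS_n$ is dense, because polynomial pairs are dense and can be normalized by Theorem~\ref{thm1}.

The number of denominators in Theorem~\ref{thm2}(3) cannot be reduced to one. To see this, let
$$
f(z)=\cos\Big(\log\log\frac{10}{1-z}\Big).
$$
This function is bounded, and its imaginary part is continuous on $\mT$, so $f\in QA$. Its cluster values at $1$ along $\mT$ fill $[-1,1]$. Suppose that $f=a_0+a_1D$, where $a_0,a_1\in A(\mD)$ and $D$ is a normalized denominator of a plant in $\mS(A(\mD))$. Then $|f-a_0|=|a_1|\,|D|$ agrees almost everywhere with a continuous function. So all points of $[-1,1]$ are at the same distance from $a_0(1)$, which is impossible.

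The closed algebra $QA$ satisfies (A1)--(A3), with $S$ the algebra of quasicontinuous functions \cite[Theorem~3.2]{BS2}. Since $\mS_n(QA)=\mS(QA)$, the countability assumption in Theorem~\ref{thm3}(1) cannot be dropped.

\subsection{$R=H^\infty\cap BUC$}

Identify $\mD$ conformally with the right half-plane. Let $S=BUC$ consist of the bounded uniformly continuous functions on the imaginary axis. Convolution with Fej\'er kernels approximates such a function uniformly by functions in $BUC$ with compact spectrum. So (B1) holds with the delays $e^{-\tau s}$, $\tau>0$. Sarason \cite{Sar2} proved that $H^\infty+BUC$ is a closed algebra, so Theorem~\ref{thm2} applies.

More generally, let $B$ be any closed algebra between $H^\infty$ and $L^\infty$, and let $S$ be the $C^*$-algebra generated by the inner functions that are invertible in $B$. Then (B1) is immediate, and $B=H^\infty+S$ by a theorem of Chang \cite{Cha}.

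\subsection{The uniform closure of $\calA^+$}

The algebra $\calA^+$ consists of the functions $\widehat f(s)+\sum_ka_ke^{-st_k}$ on the right half-plane. Here $\widehat f$ is the Laplace transform of some $f\in L^1[0,\infty)$, $(a_k)\in\ell^1$ and $t_k\ge0$. This algebra satisfies (A1)--(A3) with $S=C_0+AP$, the sum of the continuous functions vanishing at infinity and the almost periodic functions \cite[Section~7.2]{Sas}. It also generates $S$.

Let $R$ be the closure of $\calA^+$ in $S$. The maps $f\mapsto f(\cdot+t)$, $0\le t\le\infty$, are contractive unital homomorphisms of $R$. They join each $f$ to a constant along a norm continuous path, as one checks first on $\calA^+$. So $\inv R$ is connected, and its elements have index $\circ$. Conversely, let $f\in R\cap\inv S$ have index $\circ$. All sufficiently close approximants of $f$ from $\calA^+$ are then units of $\calA^+$, and their inverses converge to $1/f$. So $f\in\inv R$.

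Thus $R$ satisfies (A1)--(A3), and $\mS_n(R)$ is meagre by Theorem~\ref{thm3}(1). In contrast, $\mS_n(\calA^+)=\mS(\calA^+)$; see \cite[Remark~3.1]{Sas2}.

\subsection{$R=A(\mD^m)$, $m\geq2$}

For the polydisc algebra, take $S=C(\mT^m)$, and let $\iota(f)\in\mZ^m$ list the winding numbers of $f$ in the separate variables. The argument principle, applied to one variable at a time, gives (A3). Every unit of $R$ is an exponential, so the set in Theorem~\ref{thm3}(2) is $\re R$. This set is orthogonal to $\re(z_1\overline{z_2})$ on $\mT^m$, and hence it is not dense. So $\mS_n$ is nowhere dense. Here $d_{c,r}$ cannot be obtained from the $\nu$-metric even by continuous extension.

\section{An example}

Let $\alpha>0$. Put $\omega(t)=(\log(1/t))^{-\alpha}$ for $0<t\le e^{-\alpha-1}$, and let $\omega$ be constant from there on. This is a modulus, and $\beta(s)=(\log(4/s))^{-\alpha}$ satisfies \eqref{eq_beta}. So in \eqref{eq_pomega} we may take the stable plant
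$$
p_\alpha(z)=e^{\arctan z}\Big(\log\frac4{1+z^2}\Big)^{-\alpha}.
$$
For $\alpha>1/2$ and small $\delta$,
$$
\int_0^\delta\frac{\omega(t)^2}{t}\,dt=\frac{(\log(1/\delta))^{1-2\alpha}}{2\alpha-1},
$$
while for $\alpha\le1/2$ the integral diverges. Theorem~\ref{thm1} gives three regimes.

\begin{center}
\begin{tabular}{|c||l|}\hline
$\alpha$ & Normalized coprime pair of $p_\alpha$\\ \hline\hline
$0<\alpha\le1/2$ & discontinuous\\ \hline
$1/2<\alpha<1$ & modulus of continuity of exact order $(\log(1/\delta))^{1-2\alpha}$\\ \hline
$\alpha\ge1$ & modulus of continuity of exact order $(\log(1/\delta))^{-\alpha}$\\ \hline
\end{tabular}
\end{center}

\medskip
The classical bound \eqref{eq_classical} gives nothing for $\alpha\le1$, and it gives only $(\log(1/\delta))^{1-\alpha}$ for $\alpha>1$.

In the borderline case $\alpha=1/2$, the discontinuity can be computed. Let $r=1-\delta\ge1/2$. In \eqref{eq_ImF} we have $K_r(t)\le t/\delta^2$ and $0\le K_1(t)-K_r(t)\le C\delta^2/t^3$. Hence
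$$
\im F(ir)=\frac1{2\pi}\int_\delta^\pi\Delta(t)\cot\frac t2\,dt+O(1).
$$
By \eqref{eq_Delta}, $\Delta(t)\sim2\epsilon^2\sinh(\pi/2)/\log(1/t)$ as $t\to0$. So for every $\epsilon>0$, the normalized denominator $D$ of $\epsilon p_{1/2}$ satisfies
$$
\arg D(ir)\sim-\frac{\epsilon^2\sinh(\pi/2)}{\pi}\,\log\log\frac1{1-r}\qquad(r\uparrow1).
$$
The $\nu$-metric over $A(\mD)$ is thus undefined at each of these plants. Formula \eqref{eq_dcr}, applied to the pairs $(0,1)$ and $(\epsilon p_{1/2},1)$, gives at once
$$
d_{c,r}(0,\epsilon p_{1/2})=\frac{\epsilon\|p_{1/2}\|}{\sqrt{1+\epsilon^2\|p_{1/2}\|^2}}.
$$

\end{document}
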